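# Weak Resilience of Linear and Nonlinear Networks with Arbitrarily Many Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is *weakly resilient* if it is stabilized by every family of local controllers that stabilize the isolated subsystems. Sadamoto et al. characterized this property for two linear subsystems with scalar signals. We treat any finite number of multivariable, time-invariant, locally Lipschitz subsystems, each stabilizable in isolation. Stability means input-to-state stability with respect to actuator and sensor disturbances. We show that a weakly resilient network must have an input-output structure that we call a *conditional cascade*. The converse holds if the output map is uniformly continuous and some decentralized controller stabilizes the network incrementally. For linear networks we remove this hypothesis and obtain an exact test by a graph and a spectrum. Every cycle of the graph can be exploited by a linear attack that adds only two states, and one state is not enough in general. We also give a compensator for a class of nonlinearly coupled networks.

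## I. Introduction

The controllers of a large infrastructure are often retuned or replaced one at a time, and each change is checked against a model of a single subsystem. An operator's mistake or an intruder's modification may pass this check and still destabilize the network. It is therefore useful to know for which networks the local check is enough.

Sadamoto, Sandberg, Besselink, Ishizaki, Imura and Johansson [1] called such networks weakly resilient. They proved that two controllable and observable linear subsystems with scalar signals form a weakly resilient network exactly when they are connected in cascade. The case of arbitrarily many subsystems was left open there. Building on [2], they also designed a compensator that enforces the cascade structure.

Subsequent work developed retrofit control [3], in which the controller is restricted instead of the network. In particular, [4] parameterizes the linear add-on controllers that preserve stability in every admissible environment. For nonlinear networks, small-gain theorems [5] give sufficient stability conditions in terms of subsystem gains. Converse results [6], [7] construct destabilizing perturbations within a norm bound, and [8] studies when a destabilizer designed for a linearization also destabilizes the nonlinear system. These results do not determine which given networks tolerate all locally stabilizing controllers.

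This paper answers the question of [1] and extends the answer to nonlinear systems.

1. We define a *protected set* of subsystems from the open-loop responses. Starting from any design that is stable both locally and as a network, one locally stabilizing nonlinear attack can keep the signals of every unprotected subsystem from converging to zero. Under an incremental stabilizability assumption, the signals of the protected subsystems obey a stability estimate whatever the unprotected ones do. Under that assumption, weak resilience therefore means that all subsystems are protected (Theorem 1).
2. For linear, stabilizable and detectable subsystems, we give a finite necessary and sufficient test with no further assumption. We also identify the controllers from which a second-order attack can be launched (Theorem 2). The theorem of [1] is a special case (Corollary 1).

The nonlinear attack uses two known ideas: widely separated test signals, as in [6], [7], and comparison of a plant with a simulated copy, as in internal model control [9]. The additional difficulty is that the attack must be decentralized, finite-dimensional and time-invariant, and must leave each isolated loop input-to-state stable.

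Section II states the characterizations. Section III treats compensator design, Section IV gives examples, and Section V concludes. The results of Section II are proved in the Appendix.

**Notation:** Let $\mathbb N:=\{1,\dots,N\}$ and $\imath:=\sqrt{-1}$. A signal without a subscript is the stack of its components, and ${\rm dg}(M_i)$ is block diagonal. Inputs are measurable and locally bounded. We write $|\cdot|$ for the Euclidean norm and $\|e\|:=\sup_t|e(t)|$. "From rest" means from the zero initial state. The letters $\beta$ and $\gamma$ denote functions of class $\mathcal{KL}$ and $\mathcal K_\infty$. A system with state $X$ and input $e$ is *input-to-state stable* (ISS) [10] if, for some $\beta$ and $\gamma$, all its solutions satisfy
$$|X(t)|\le\beta(|X(0)|,t)+\gamma(\|e\|).$$

## II. Weakly Resilient Networks

### A. Definition of Weakly Resilient Networks

For $i\in\mathbb N$, consider the finite-dimensional subsystem
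$$\Sigma_i:\quad \dot x_i=f_i(x_i,d_i,u_i),\qquad z_i=s_i(x_i),\qquad y_i=h_i(x_i,d_i). \tag{1}$$
Setting $d_i=(z_j)_{j\ne i}$ gives the network
$$\Sigma:\quad \dot x=f(x,u),\qquad y=h(x),$$
and setting $d_i=0$ gives the *isolated subsystem* $\Sigma_i^\circ$. A local controller of any finite order, possibly zero, has the form
$$\kappa_i:\quad \dot\xi_i=a_i(\xi_i,y_i+w_i),\qquad u_i=c_i(\xi_i,y_i+w_i)+v_i, \tag{2}$$
where $e_i=(v_i,w_i)$ collects the actuator and sensor disturbances. All maps in (1) and (2) are locally Lipschitz and vanish at the origin.

We call a closed loop *stable* if it is ISS with respect to its disturbances. For a linear loop this says that the state matrix is Hurwitz. Put
$$\mathcal C_i:=\{\kappa_i\mid(\Sigma_i^\circ,\kappa_i)\text{ is stable}\}.$$
Throughout the paper, each $\mathcal C_i$ is assumed nonempty.

**Definition 1** (after [1])**.** The network $\Sigma$ is *weakly resilient* if $(\Sigma,\{\kappa_i\})$ is stable whenever $\kappa_i\in\mathcal C_i$ for all $i$.

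Only linear controllers are admitted in [1]. Theorem 2 will show that the two definitions agree for linear networks.

### B. Characterization of Weakly Resilient Networks

**Definition 2.** A set $\mathbb I\subset\mathbb N$ *shields* $i\notin\mathbb I$ if the following holds for every input $u$ with $u_j\equiv0$, $j\in\mathbb I$: the output $y_i$ of $\Sigma$ from rest equals the output $y_i^\circ$ of $\Sigma_i^\circ$ from rest under $u_i$, as long as both exist.

Start from the empty set and repeatedly add an index shielded by the current set, until none remains. The result is the *protected set* $\mathbb P$. The network is a *conditional cascade* if $\mathbb P=\mathbb N$.

Shielding of $i$ is preserved when other indices are added to $\mathbb I$. Hence $\mathbb P$ does not depend on the choices made: the first index of one run missing from the result of another run would be shielded by that result.

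In a conditional cascade, suitably numbered, subsystem $i$ behaves as if isolated whenever $u_1,\dots,u_{i-1}$ vanish. When they do not vanish, it may be affected by every other subsystem.

For sufficiency we use incremental ISS [11].

**Assumption 1.** The map $h$ is uniformly continuous, and there are controllers $\kappa_i^*$ of the form (2), not necessarily in $\mathcal C_i$, such that any two solutions of $(\Sigma,\{\kappa_i^*\})$ satisfy
$$|X(t)-X'(t)|\le\beta^*(|X(0)-X'(0)|,t)+\gamma^*(\|e-e'\|). \tag{3}$$

For a linear network, this follows from the standing assumption of [1] that some linear decentralized controller stabilizes it.

**Theorem 1.** *Every weakly resilient network is a conditional cascade. Under Assumption 1, every conditional cascade is weakly resilient. More precisely:*

*(i) Suppose that Assumption 1 holds. Attach any $\kappa_i\in\mathcal C_i$ for $i\in\mathbb P$, and leave the inputs $u_j$, $j\notin\mathbb P$, arbitrary. Put $X=(x,(\xi_i)_{i\in\mathbb P})$ and $e=(e_i)_{i\in\mathbb P}$. There are $\beta,\gamma$, independent of the arbitrary inputs, such that*
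$$|(u_i,y_i,\xi_i)(t)|\le\beta(|X(0)|,t)+\gamma(\|e\|),\qquad i\in\mathbb P, \tag{4}$$
*as long as the solution exists. If $\mathbb P=\mathbb N$, the closed loop is stable.*

*(ii) Suppose that $\mathbb P\neq\mathbb N$, and let $\kappa_i^0\in\mathcal C_i$, $i\in\mathbb N$, stabilize $\Sigma$. Then the controllers with $i\notin\mathbb P$ can be replaced by other members of $\mathcal C_i$ with the following effect. The disturbance-free closed loop has a solution with $x(0)=0$ along which neither $x$ nor any of the pairs $(u_i,y_i)$, $i\notin\mathbb P$, tends to zero.*

*Proof:* See Appendix A.

Estimate (4) remains valid when the unprotected controllers destabilize their own loops. Part (ii) does not use Assumption 1. In part (i), that assumption cannot be replaced by ordinary stabilizability (Section IV-B).

### C. Characterization of Linear Networks

Now let
$$\dot x_i=A_ix_i+\sum_{j\ne i}J_{ij}z_j+B_iu_i,\qquad z_i=S_ix_i,\qquad y_i=C_ix_i+\sum_{j\ne i}D_{ij}z_j, \tag{5}$$
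with $(A_i,B_i)$ stabilizable and $(A_i,C_i)$ detectable. Write the network as $\dot x=Ax+Bu$, $y=Cx$, and define
$$G:=C(sI-A)^{-1}B,\qquad G_i:=C_i(sI-A_i)^{-1}B_i,\qquad E:=G-{\rm dg}(G_i).$$
Let $\mathcal G$ be the directed graph on $\mathbb N$ with an arc $j\to i$ whenever the block $E_{ij}$ is not identically zero. A self-loop counts as a cycle.

**Theorem 2.** *For the network (5), the following are equivalent.*

*(a) $\Sigma$ is weakly resilient.*

*(b) $(\Sigma,\{\kappa_i\})$ is stable for all linear $\kappa_i\in\mathcal C_i$.*

*(c) $\mathcal G$ has no cycle, and $A$ and ${\rm dg}(A_i)$ have the same eigenvalues in the closed right half plane, counted with algebraic multiplicity.*

*Moreover, let linear $\kappa_j^0\in\mathcal C_j$, $j\in\mathbb N$, stabilize $\Sigma$, and let $i$ lie on a cycle of $\mathcal G$. Then the network can be destabilized by connecting a second-order linear filter in parallel with $\kappa_i^0$ and arbitrarily small static gains in parallel with the other controllers, with every isolated loop remaining stable.*

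*If $i$ lies on no cycle then, for any fixed linear controllers at the other subsystems, network stability does not depend on the choice of a linear $\kappa_i\in\mathcal C_i$.*

*Proof:* See Appendix B.

The graph is determined by the first $2\dim x$ Markov parameters of $E$, so (c) is a finite test. The attack order depends on neither $N$ nor $\dim x$, and it cannot be lowered in general (Section IV-D).

Under a rank condition, the cascade structure appears in the physical couplings.

**Corollary 1.** *In (5), suppose also that each $(A_i,C_i)$ is observable and that the normal rank of $S_i(sI-A_i)^{-1}B_i$ equals the rank of $S_i$. Then $\Sigma$ is weakly resilient if and only if, after renumbering,*
$$J_{ij}S_j=0,\qquad D_{ij}S_j=0\qquad\text{for all } j>i.$$

*Proof:* See Appendix C.

The rank condition holds whenever $z_i$ is scalar and $(A_i,B_i)$ is controllable. The case $N=2$ therefore contains [1, Theorem 1]. The rank condition cannot be omitted (Section IV-C).

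## III. Compensator Design for Nonlinear Coupling

A network that fails the test can sometimes be compensated. We adapt the state-space expansion of [1], [2] to
$$\dot x=A^\circ x+g(z)+Bu+Ru^{\rm c},\qquad z=Sx,\qquad y=Cx+y^{\rm c}. \tag{6}$$
Here $A^\circ={\rm dg}(A_i)$, and $B$, $S$, $C$ are block diagonal, with $(A_i,B_i)$ stabilizable and $(A_i,C_i)$ detectable. The coupling $g$ is globally Lipschitz, $g(0)=0$, and $g_i$ does not depend on $z_i$. The sets $\mathcal C_i$ are those of $(A_i,B_i,C_i)$.

The part of the coupling that we retain is
$$\bar g_i(z):=g_i(z)-g_i(0,\dots,0,z_i,\dots,z_N).$$

**Proposition 1.** *Let $\Theta$ be locally Lipschitz with $\Theta(0)=0$, and suppose that*
$$\dot\phi=A^\circ\phi+g(S\phi)+R\Theta(\phi)+b \tag{7}$$
*is ISS with respect to $b$. Then (6), together with the compensator*
$$\dot\phi=A^\circ\phi+g(z)-\bar g(z-S\phi)+R\Theta(\phi),\qquad u^{\rm c}=\Theta(\phi),\qquad y^{\rm c}=-C\phi,$$
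*is stable under all $\kappa_i\in\mathcal C_i$.*

*Proof:* The variable $\chi=x-\phi$ satisfies
$$\dot\chi_i=A_i\chi_i+B_iu_i+b_i,\qquad y_i=C_i\chi_i,\qquad b_i:=\bar g_i(S\chi).$$
Choose $F_i$ with $A_i+B_iF_i$ Hurwitz, and let $\dot\eta=(A_i+B_iF_i)\eta+b_i$, $\eta(0)=0$. Then $(\chi_i-\eta,\xi_i)$ solves the isolated loop with disturbance $(v_i-F_i\eta,\,w_i+C_i\eta)$. Hence the $(\chi_i,\xi_i)$ system is ISS with respect to $(b_i,e_i)$.

For some constant $L$, we have $|b_i|\le L\sum_{j<i}|\chi_j|$, and $\phi$ satisfies (7) with $|b|\le L|\chi|$. Apply the cascade estimate (F3) of the Appendix to $(\chi_1,\xi_1),\dots,(\chi_N,\xi_N),\phi$ in turn. ∎

## IV. Examples

### A. A Weakly Resilient Network with a Feedback Cycle

Let $y_i=z_i=x_i\in\mathbb R$ and
$$\dot x_1=u_1+\mu\sin x_2\sin x_3,\qquad \dot x_2=u_2+\sin x_1\sin x_3,\qquad \dot x_3=u_3+\sin x_1\sin x_2.$$
The isolated subsystems are integrators, and Assumption 1 holds with $u_i=-ky_i$ for large $k$.

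For $\mu=0$, the network is a conditional cascade in the order $1,2,3$. It is therefore weakly resilient, although $u_2$ affects $y_3$ and $u_3$ affects $y_2$. For $\mu\ne0$ we have $\mathbb P=\emptyset$, and the network is not weakly resilient. Both cases have the same linearization at the origin.

### B. Ordinary Stabilizability Cannot Replace Assumption 1

Let $y_i=z_i=x_i$, let ${\rm sat}$ be the unit saturation, and consider
$$\dot x_1=u_1+x_2,\qquad \dot x_2=-x_2+2\,{\rm sat}(x_1)\,{\rm sat}(x_2).$$
From rest, $x_2\equiv0$, so this is a conditional cascade. The controllers $u_1=-3y_1$, $u_2=0$ stabilize it, because $V=|x_1|+\frac54|x_2|$ satisfies $\dot V\le-V/5+|v_1|+3|w_1|$ almost everywhere. Yet the locally stabilizing controller $u_1=-y_1$ creates the equilibrium $(2,2)$.

### C. Vector Interaction Signals

Consider two double integrators with $y_i=x_{i1}$, $z_1=x_{11}$, $z_2=(x_{21},x_{22})$, and
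$$\dot x_{11}=x_{12}+x_{21},\qquad \dot x_{12}=u_1-x_{22},\qquad \dot x_{21}=x_{22},\qquad \dot x_{22}=u_2+x_{11}.$$
Both are controllable and observable, and they are coupled in both directions. However, $\ddot y_1=u_1$, $\ddot y_2=u_2+y_1$, and $A$ is nilpotent. By Theorem 2, the network is weakly resilient.

### D. First-Order Attacks Do Not Suffice

Consider
$$\ddot\theta_1+\dot\theta_1+\theta_1=u_1,\qquad \ddot\theta_2+2\dot\theta_2+2\theta_2=z_1,$$
with $z_i=\dot\theta_i$, $y_1=\theta_1+z_2$ and $y_2=\theta_2$. Zero controllers stabilize both the isolated subsystems and the network. Since
$$G_1=\frac1{s^2+s+1},\qquad G_{11}=\frac2{s^2+2s+2},$$
the graph has a self-loop, and a second-order attack exists.

The input $u_2$ has no effect, so a linear $\kappa_2\in\mathcal C_2$ contributes only stable eigenvalues. Let $\kappa_1$ be of first order, with transfer function $(k_1s+k_0)/(s+k_2)$. The isolated characteristic polynomial is $s^3+c_2s^2+c_1s+c_0$, where
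$$c_2=k_2+1,\qquad c_1=k_2+1-k_1,\qquad c_0=k_2-k_0.$$
The remaining network eigenvalues are the roots of
$$(s^2+s+1)\big(s^3+(c_2+1)s^2+2c_1s+2c_0\big).$$
Local stability means $c_0,c_1,c_2>0$ and $c_2c_1>c_0$, which makes this polynomial Hurwitz too. Static gains are covered by $k_2=1$, $k_0=k_1$. Thus all locally stabilizing linear controllers of order at most one stabilize this network.

## V. Conclusion

The conditional cascade property is necessary for weak resilience of the networks (1), and it is sufficient under Assumption 1. For linear networks of stabilizable and detectable subsystems, the characterization needs no further assumption, and two added states suffice to exploit any cycle. An exact criterion for nonlinear networks without Assumption 1 remains open. Section IV-B shows that such a criterion must take into account states that cannot be reached from rest.

## Appendix

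### A. Proof of Theorem 1

Number the subsystems so that $\mathbb P=\{1,\dots,k\}$ and $\{1,\dots,i-1\}$ shields $i$ for each $i\le k$. By time invariance and causality, ISS estimates and (3) hold from any initial time, with the supremum taken over the elapsed interval. We use three facts.

**(F1)** If $(x,u,y)$ is a trajectory of $\Sigma$ then, for any controllers (2), the pair $(x,\xi)=(x,0)$ solves the closed loop with $e_i=(u_i,-y_i)$. The same holds for $\Sigma_i^\circ$. This follows by substitution.

**(F2)** When $\mathbb I$ shields $i$, the isolated response in Definition 2 exists as long as the network response does. Indeed, by (F1) with a controller in $\mathcal C_i$, the isolated state is bounded in terms of $u_i$ and $y_i^\circ=y_i$.

Call a signal *dominated* if it obeys a bound of the form (4), with functions independent of the solution. A continuous function of dominated signals that vanishes at the origin is dominated. The third fact is the usual cascade estimate [10].

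**(F3)** Suppose that $b$ is dominated, $|Z(0)|$ is at most a constant times $|X(0)|$, and
$$|Z(t)|\le\beta(|Z(t')|,t-t')+\gamma\Big(\sup_{[t',t]}|b|\Big)\qquad\text{for all }t'\le t.$$
Then $Z$ is dominated. To see this, use the estimate on $[0,t/2]$ and then on $[t/2,t]$, and split sums by $\alpha(r+r')\le\alpha(2r)+\alpha(2r')$.

**Proof of (i).** Fix a solution on its interval of existence. We show by induction on $i\le k$ that $(u_i,y_i,\xi_i)$ is dominated. Assume this for all $j<i$.

By (F1), $(x,0)$ solves $(\Sigma,\{\kappa_j^*\})$ with disturbances $e_j^*=(u_j,-y_j)$. Let $(x',\xi')$ be the solution of the same loop from rest with
$$e_j'=0\quad(j<i),\qquad e_j'=e_j^*\quad(j\ge i),$$
and denote its plant signals by $u',y'$. Comparing with the zero solution in (3) shows that this loop is ISS. Hence $(x',\xi')$ exists on the whole interval.

Since $e^*-e'$ is dominated, (3) and (F3) show that $(x'-x,\xi')$ is dominated. By uniform continuity of $h$, so is $y'-y$. Hence so is
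$$u_i'-u_i=c_i^*(\xi_i',\,y_i'-y_i).$$

Next, $u_j'\equiv0$ for $j<i$, by induction on $j$. If $u_1',\dots,u_{j-1}'$ vanish, shielding and (F2) show that $y_j'$ is the output of $\Sigma_j^\circ$ from rest under $u_j'$. Thus $u_j',y_j'$ are signals of the loop $(\Sigma_j^\circ,\kappa_j^*)$ from rest with zero disturbance. They vanish by uniqueness of solutions.

By shielding once more, $y_i'$ is the output of $\Sigma_i^\circ$ from rest under $u_i'$. Let $\hat x_i$ be the corresponding state. Then $(\hat x_i,\xi_i)$ solves $(\Sigma_i^\circ,\kappa_i)$ with the dominated disturbance
$$(v_i+u_i'-u_i,\ \ w_i+y_i-y_i').$$
Since $\kappa_i\in\mathcal C_i$, (F3) shows that $(\hat x_i,\xi_i)$ is dominated. So, in turn, are $y_i'=h_i(\hat x_i,0)$, $y_i$ and $u_i$. This proves (4).

If $k=N$, then all of $e^*$ is dominated. As $(\Sigma,\{\kappa_j^*\})$ is ISS, (F3) shows that $x$ is dominated. The solution therefore exists for all time, and the closed loop is stable. ∎

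For (ii), we first show that an ISS system responds to widely separated pulses almost as if it started each one from rest.

**Lemma 1.** *Let $\dot Z=F(Z,q)$ be ISS with $F$ locally Lipschitz, let $H(Z,q)$ be continuous, and let $M,\tau,\varepsilon>0$. There are $T_0>\tau$ and $\nu>0$ with the following property.*

*Let $T\ge T_0$, $t_0\ge0$ and $t_m=t_0+mT$. Let $\|q\|\le M$, with $q=0$ on every $[t_m+\tau,t_{m+1}]$, and let $\|e\|\le\nu$. Let $Z$ be any solution with input $q+e$, and let $Z^m$ be the solution with input $q$ and $Z^m(t_m)=0$. Then*
$$|H(Z,q)-H(Z^m,q)|\le\varepsilon\quad\text{on }[t_m,t_{m+1}]$$
*for all sufficiently large $m$. If $Z(t_0)=0$, this holds for all $m\ge0$.*

*Proof:* Take $\nu\le1$ and $R=\gamma(M+1)+1$. We have $|Z^m|\le R$ always, and $|Z|\le R$ eventually. If $Z(t_0)=0$, the latter holds from $t_0$ on. For the indices $m$ in question, therefore,
$$|Z(t_m)|\le\beta(R,T-\tau)+\gamma(\nu).$$

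On the compact set $|Z|\le R$, $|q|\le M+1$, let $L$ be a Lipschitz constant of $F$. Choose $\eta>0$ so that, on this set, changing $Z$ by at most $3\eta$ changes $H$ by at most $\varepsilon$. Choose $\tau_1>\tau$ with $\beta(R,\tau_1-\tau)\le\eta$, and require $T_0\ge\tau_1$.

On $[t_m+\tau_1,t_{m+1}]$, ISS gives $|Z-Z^m|\le2\eta+\gamma(\nu)$. On $[t_m,t_m+\tau_1]$, Gronwall's inequality gives
$$|Z-Z^m|\le \exp(L\tau_1)\big(\beta(R,T-\tau)+\gamma(\nu)+L\tau_1\nu\big).$$
Both bounds are at most $3\eta$ when $T_0$ is large and $\nu$ is small. ∎

We also use the following part of [12, Theorem 1]. Consider a finite-dimensional, locally Lipschitz, forward complete system with an equilibrium at the origin. It is ISS if the origin is Lyapunov stable for $e=0$ and, for some $\gamma$, every solution satisfies $\limsup_{t\to\infty}|X(t)|\le\gamma(\|e\|)$.

**Proof of (ii).** Each attacked controller will inject a probe periodically, and will continue only while the response differs from that of its isolated subsystem.

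*Step 1: One probe for all unprotected subsystems.* For $p=(p_i)_{i>k}$, form a *test system* from two parts:

- the loop $(\Sigma,\{\kappa_i^0\})$, with $e_i=0$ for $i\le k$ and $e_i=p_i$ for $i>k$;
- for each $i>k$, a copy of $(\Sigma_i^\circ,\kappa_i^0)$ with disturbance $p_i$, written $\dot{\hat X}_i=F_i(\hat X_i,p_i)$, $\hat y_i=H_i(\hat X_i)$.

The test system is ISS with respect to $p$. Consider its outputs
$$x,\qquad (u_i,y_i),\qquad r_i:=y_i-\hat y_i\qquad(i>k). \tag{8}$$
We claim that, for some $\tau$, there is a Lipschitz $p$ with compact support in $(0,\tau)$ such that, from rest, none of these outputs vanishes identically on $[0,\tau]$.

Fix $i>k$. As $\mathbb P$ does not shield $i$, there are an input $u$ with $u_1=\dots=u_k=0$ and a time $t^*$ such that $y_i(t^*)\ne y_i^\circ(t^*)$. Solutions on $[0,t^*]$ depend continuously on uniformly bounded inputs in the $L^1$ norm. We may therefore take $u$ smooth and zero near $t=0$. By shielding, $y_1=\dots=y_k=0$.

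For $j>k$, put $p_j=(u_j,-y_j)$ on $[0,t^*]$, and extend $p$ to a Lipschitz function with compact support in $(0,\infty)$. By (F1), the network part of the test system reproduces $(x,u,y)$ on $[0,t^*]$. On that interval, each of the following would imply $y_i=y_i^\circ$:

- $x\equiv0$, because then $d_i\equiv0$;
- $(u_i,y_i)\equiv0$, because then $y_i^\circ\equiv0$;
- $r_i\equiv0$, because the controller in the copy then receives $\hat y_i-y_i=0$ and stays at rest, so that the copy is driven by $u_i$ and $\hat y_i=y_i^\circ$.

Hence this probe works for the index $i$.

Now concatenate the probes for $i=k+1,\dots,N$ with pauses between them. The state of the test system tends to zero during a pause. By continuous dependence on the initial state, sufficiently long pauses preserve the nonzero output values. This proves the claim.

Put $M=\|p\|$. By continuity, there are $\varepsilon,\ell>0$ such that each output in (8) has norm at least $3\varepsilon$ on some subinterval of $[0,\tau]$ of length $\ell$.

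Apply Lemma 1 to the test system with the stacked outputs (8) and tolerance $\varepsilon$. Apply it also to each $(F_i,H_i)$ with tolerance $\varepsilon/3$. Fix $T>\tau$ and $0<\nu\le\varepsilon/3$ valid for all these applications.

*Step 2: The attack.* Choose Lipschitz functions $\sigma,\psi,\varphi:[0,\infty)\to[0,1]$ such that

- $\sigma=0$ on $[0,\frac12]$ and $\sigma=1$ on $[1,\infty)$;
- $\psi=0$ on $[0,\varepsilon]$ and $\psi=1$ on $[2\varepsilon,\infty)$;
- $\varphi=1$ on $[0,4]$ and $\varphi=0$ on $[5,\infty)$.

For $\zeta=\rho\exp(2\pi\imath\theta/T)\in\mathbb C\simeq\mathbb R^2$, with $\rho\ge0$ and $0\le\theta<T$, put
$$q_i(\zeta)=(q_i^v(\zeta),q_i^w(\zeta)):=\sigma(\rho)\,p_i(\theta).$$
This map is locally Lipschitz, because $\sigma$ vanishes near $0$ and $p_i$ vanishes near $0$ and $T$.

For $i>k$, write $\tilde y_i=y_i+w_i$ and define $\tilde\kappa_i$ by
$$\begin{aligned}
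\dot\xi_i&=a_i^0\big(\xi_i,\tilde y_i+q_i^w(\zeta_i)\big),\\
\dot{\hat X}_i&=F_i\big(\hat X_i,q_i(\zeta_i)\big),\\
\dot\zeta_i&=\Big[\frac{2\pi\imath-\ln2}{T}+\frac{\ln 2}{\ell}\,\psi\big(|\tilde y_i-H_i(\hat X_i)|\big)\,\varphi(|\zeta_i|)\Big]\zeta_i,\\
u_i&=c_i^0\big(\xi_i,\tilde y_i+q_i^w(\zeta_i)\big)+q_i^v(\zeta_i)+v_i .
\end{aligned} \tag{9}$$
This controller has the form (2). Either $\zeta_i\equiv0$, or its phase advances at the constant rate $2\pi/T$. In both cases $q_i(\zeta_i(t))$ is a pulse train as in Lemma 1, for a suitable $t_0$. Also, $\zeta_i$ is bounded and $\limsup|\zeta_i|\le5$.

*Step 3: The attack is locally stabilizing.* In $(\Sigma_i^\circ,\tilde\kappa_i)$, the state $X_i=(x_i,\xi_i)$ satisfies
$$\dot X_i=F_i(X_i,q_i+e_i),\qquad y_i=H_i(X_i).$$
Let $\gamma_i$ be an ISS gain of $F_i$. All solutions exist for all time, and
$$\limsup|(X_i,\hat X_i,\zeta_i)|\le2\gamma_i(M+\|e_i\|)+5 .$$

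Suppose that $\|e_i\|\le\nu$. By Lemma 1, in every sufficiently late period, $H_i(X_i)$ and $H_i(\hat X_i)$ are within $\varepsilon/3$ of the same response from rest. Hence eventually
$$|\tilde y_i-H_i(\hat X_i)|\le 2\varepsilon/3+\nu\le\varepsilon.$$
From then on $\psi=0$, so $\zeta_i$ decays exponentially and $q_i$ vanishes after a finite time. The limit superior above is then at most $\gamma_i(\|e_i\|)$. For arbitrary $e_i$, it is therefore at most $\tilde\gamma_i(\|e_i\|)$, where
$$\tilde\gamma_i(s):=\gamma_i(s)+\frac{s}{\nu}\big(2\gamma_i(M+s)+5\big).$$

Near the origin and with $e_i=0$, both $\sigma$ and $\psi$ vanish. There the loop splits into three asymptotically stable systems, so the origin is Lyapunov stable. By [12], $\tilde\kappa_i\in\mathcal C_i$.

*Step 4: The network sustains the attack.* Drive the test system from rest by the $T$-periodic extension of $p$. By Lemma 1, in every period $[mT,(m+1)T]$, each output in (8) has norm at least $2\varepsilon$ on an interval of length $\ell$. With the resulting $r_i(t)$, solve
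$$\dot\rho_i=\Big[-\frac{\ln2}{T}+\frac{\ln2}{\ell}\,\psi(|r_i|)\,\varphi(\rho_i)\Big]\rho_i,\qquad\rho_i(0)=2.$$

Suppose that $\rho_i(mT)\ge2$. Over a time of at most $T$, $\rho_i$ can at most halve, so $\rho_i\ge1$ throughout this period. If $\rho_i\ge4$ somewhere in the period, then $\rho_i((m+1)T)\ge2$. Otherwise $\varphi=1$ throughout, and $\psi=1$ for a time of at least $\ell$. In that case $\rho_i((m+1)T)\ge\rho_i(mT)\ge2$. By induction, $\rho_i(t)\ge1$ for all $t$.

Put $\zeta_i(t)=\rho_i(t)\exp(2\pi\imath t/T)$. Then $q_i(\zeta_i(t))$ is exactly the periodic probe. Consequently the test trajectory, together with these $\zeta_i$, is a disturbance-free solution of $\Sigma$ under $\kappa_1^0,\dots,\kappa_k^0,\tilde\kappa_{k+1},\dots,\tilde\kappa_N$. It has $x(0)=0$, and none of the outputs (8) tends to zero. This proves (ii).

Finally, if $\Sigma$ is weakly resilient, any choice of $\kappa_i^0\in\mathcal C_i$ stabilizes it, and (ii) forces $\mathbb P=\mathbb N$. The converse under Assumption 1 is the last assertion of (i). ∎

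### B. Proof of Theorem 2

*Step 1: Nodes on no cycle.* Consider linear controllers with transfer matrices $K_i$ and state characteristic polynomials $\alpha_i$, and put $K={\rm dg}(K_i)$. The characteristic polynomials of the network and of the isolated loops are
$$\Delta=\det(sI-A)\det(I-GK)\prod_j\alpha_j,\qquad \Delta_i=\det(sI-A_i)\det(I-G_iK_i)\,\alpha_i .$$

If $i$ lies on no cycle, list first the nodes having a path to $i$, then $i$, then the rest. This makes $G$ block triangular with middle block $G_i$. Hence $\Delta/\Delta_i$ does not depend on $\kappa_i$. When $\Delta_i$ is Hurwitz, $\Delta$ is Hurwitz exactly when this quotient has no zero in the closed right half plane. This proves the last assertion of the theorem.

If $\mathcal G$ has no cycle, a topological ordering gives
$$\frac{\Delta}{\prod_i\Delta_i}=\frac{\det(sI-A)}{\prod_i\det(sI-A_i)}.$$
Linear members of each $\mathcal C_i$ exist. Thus, for acyclic $\mathcal G$, condition (b) is equivalent to the eigenvalue condition in (c).

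*Step 2: Local feedback preserves membership in a cycle.* Let linear $\kappa_j^0\in\mathcal C_j$ stabilize $\Sigma$, with transfer matrix $K$, and put $G^\circ={\rm dg}(G_j)$. The closed-loop transfer matrices from $v$ to $y$ are
$$\tilde G=(I-GK)^{-1}G,\qquad {\rm dg}(\tilde G_j)=G^\circ(I-KG^\circ)^{-1}.$$
Their difference is
$$\tilde E=(I-GK)^{-1}E\,(I-KG^\circ)^{-1}.$$
The last factor is block diagonal. By the Cayley–Hamilton theorem, the first factor is a polynomial in $GK$ with scalar rational coefficients. So $\tilde E_{ij}\not\equiv0$ implies that $\mathcal G$ has a path of positive length from $j$ to $i$.

The feedback $-K$ recovers $G$ and $G^\circ$, so the same statement holds with $E$ and $\tilde E$ exchanged. The two graphs therefore have the same nodes on cycles.

*Step 3: Small static gains reduce a cycle to a self-loop.* Let $i$ lie on a cycle, and let
$$i=i_0\to i_1\to\dots\to i_l=i$$
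be a shortest cycle through $i$ in the graph of $\tilde E$.

Suppose that $l\ge2$. Select a nonzero entry of each block $\tilde E_{i_{a+1}i_a}$. For $1\le a<l$, let $L_{i_a}$ have a single entry equal to one, connecting the selected output at $i_a$ to the selected input at $i_a$. Set the other $L_j$ to zero. Then
$$\tilde E_{i\,i_{l-1}}L_{i_{l-1}}\cdots L_{i_1}\tilde E_{i_1i}\not\equiv0. \tag{10}$$

Add the gains $\mu L_j$ in parallel with the controllers, and put $L={\rm dg}(L_j)$. For small $\mu$, the network and all isolated loops remain stable. On the imaginary axis, the network transfer matrix from $v_i$ to $y_i$ becomes
$$W_\mu=\sum_{m\ge0}\mu^m\big[\tilde G(L\tilde G)^m\big]_{ii}.$$
The coefficient of $\mu^{l-1}$ is a sum over closed walks of $l$ steps with intermediate nodes in $\{i_1,\dots,i_{l-1}\}$, where a step may stay at a node. By minimality, there is no arc $i_a\to i_b$ with $a+1<b\le l$. Only the chosen cycle contributes, so the coefficient is (10).

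Choose $\omega>0$ such that (10) is nonzero at $\imath\omega$. Analyticity in $\mu$ gives
$$W_\mu(\imath\omega)\ne\tilde G_i(\imath\omega) \tag{11}$$
for all sufficiently small $\mu\ne0$. If $l=1$, take $L=0$. Then (11) holds for some $\omega>0$ because $\tilde E_{ii}\not\equiv0$.

*Step 4: The second-order filter.* Let $g$ and $g^\circ$ be corresponding entries of $W_\mu$ and $\tilde G_i$ that differ at $\imath\omega$. Denote the associated scalar input and output by $\mathsf v$ and $\mathsf y$. Connect
$$\dot\zeta=\lambda\zeta+\epsilon b\,\mathsf y,\qquad \mathsf v=\zeta+\bar\zeta,\qquad\zeta\in\mathbb C\simeq\mathbb R^2,$$
where
$$b=\frac{2}{g(\imath\omega)-g^\circ(\imath\omega)},\qquad\lambda=\imath\omega-\epsilon\big(1+b\,g^\circ(\imath\omega)\big).$$
This is a real second-order filter.

At $\epsilon=0$, both the network and the $i$-th isolated loop have simple eigenvalues $\pm\imath\omega$, and all their other eigenvalues are stable. For small $\epsilon$, the network eigenvalue near $\imath\omega$ solves
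$$s-\lambda=\epsilon\,g(s)\Big(b+\bar b\,\frac{s-\lambda}{s-\bar\lambda}\Big).$$
Hence
$$s=\lambda+\epsilon b\,g(\imath\omega)+O(\epsilon^2)=\imath\omega+\epsilon+O(\epsilon^2).$$
With $g^\circ$ in place of $g$, the isolated eigenvalue is $\imath\omega-\epsilon+O(\epsilon^2)$. For small $\epsilon>0$, all isolated loops are therefore stable and the network is unstable. This proves the assertion on nodes lying on a cycle.

*Step 5: The equivalences.* Clearly (a) implies (b). If (b) holds, any linear $\kappa_j^0\in\mathcal C_j$ stabilize $\Sigma$, so Steps 2–4 exclude a cycle. Together with Step 1, this shows that (b) and (c) are equivalent.

When they hold, $\Sigma$ has a stabilizing linear decentralized controller, so Assumption 1 is satisfied. A topological ordering of $\mathcal G$ shows that $\Sigma$ is a conditional cascade. Theorem 1 gives (a). ∎

### C. Proof of Corollary 1

Triangular couplings give condition (c) of Theorem 2 directly.

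For the converse, express each $z_j$ in a basis of the range of $S_j$, and delete it if $S_j=0$. Then $U={\rm dg}(S_i(sI-A_i)^{-1}B_i)$ has a block-diagonal rational right inverse. Define $\Gamma$ and $V$ to have zero diagonal blocks and
$$\Gamma_{ij}=S_i(sI-A_i)^{-1}J_{ij},\qquad V_{ij}=C_i(sI-A_i)^{-1}J_{ij}+D_{ij}\qquad(j\ne i).$$
Eliminating $z$ from $z=\Gamma z+Uu$ and $y={\rm dg}(G_i)u+Vz$ gives $E=V(I-\Gamma)^{-1}U$.

By Theorem 2, we may number the subsystems so that $E$ is strictly lower block triangular. Then so is $W:=V(I-\Gamma)^{-1}$, and $V=W(I-\Gamma)$.

Suppose that the first $i-1$ block rows of $\Gamma$ are strictly lower triangular. Then $V_{ij}=0$ for $j>i$. Letting $s\to\infty$ gives $D_{ij}=0$, and observability gives $J_{ij}=0$. So the $i$-th block row of $\Gamma$ is strictly lower triangular as well, and induction applies. In the original coordinates, the conclusion reads $J_{ij}S_j=0$ and $D_{ij}S_j=0$ for $j>i$. ∎

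## References

[1] T. Sadamoto, H. Sandberg, B. Besselink, T. Ishizaki, J. Imura, and K. H. Johansson, "Weak resilience of networked control systems," arXiv:1510.08294, 2015.

[2] T. Sadamoto, T. Ishizaki, and J. Imura, "Hierarchical distributed control for networked linear systems," in *Proc. IEEE Conf. Decision and Control*, 2014.

[3] T. Ishizaki, T. Sadamoto, J. Imura, H. Sandberg, and K. H. Johansson, "Retrofit control: Localization of controller design and implementation," arXiv:1611.04531, 2016.

[4] T. Ishizaki, H. Sasahara, M. Inoue, T. Kawaguchi, and J. Imura, "Modularity-in-design of dynamical network systems: Retrofit control approach," arXiv:1902.01625, 2019.

[5] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "An ISS small-gain theorem for general networks," arXiv:math/0506434, 2005.

[6] J. S. Shamma, "The necessity of the small-gain theorem for time-varying and nonlinear systems," *IEEE Trans. Automat. Control*, vol. 36, 1991.

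[7] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[8] G. Glenn and E. J. Reid, "H infinity minimal destabilizing feedback for vulnerability analysis and attack design of nonlinear systems," arXiv:2603.28891, 2026.

[9] C. G. Economou, M. Morari, and B. O. Palsson, "Internal model control. 5. Extension to nonlinear systems," *Ind. Eng. Chem. Process Des. Dev.*, vol. 25, 1986.

[10] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Automat. Control*, vol. 34, 1989.

[11] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[12] E. D. Sontag and Y. Wang, "New characterizations of input-to-state stability," *IEEE Trans. Automat. Control*, vol. 41, 1996.
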